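# The Loss Induced by I.I.D. Inputs in the Dependence Testing Bound for a Class of Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence testing (DT) bound holds for every distribution of the channel input block, but it is usually evaluated with independent and identically distributed (i.i.d.) inputs. This paper quantifies the resulting loss for binary-input memoryless symmetric channels that have positive capacity and whose log-likelihood ratio (LLR) has an exponential moment. At a fixed decoding error probability $\epsilon$, and for a non-lattice LLR, the best input distribution asymptotically guarantees $e^{\Gamma}$ times as many messages as the best i.i.d. one. The constant $\Gamma>0$ is an explicit function of $\epsilon$ and of the ratio of the reverse dispersion to the dispersion. For a lattice LLR, the gain in nats equals $\Gamma$ up to the lattice span, and $e^\Gamma=1/\epsilon$ for the binary symmetric channel (BSC). In particular, no input distribution gives the DT bound a third-order term $\frac12\ln n$ on these channels. At a fixed rate, dependent inputs strictly increase the exponent of the DT bound. This is proved at all positive rates below capacity for the BSC, and at all rates sufficiently close to capacity for the whole class.

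## 1. Introduction

Consider a memoryless channel used $n$ times to convey one of $M\geqslant 2$ equiprobable messages, and let $\lambda^*(n,M)$ be the smallest achievable average decoding error probability (DEP). Given a distribution $P_{\mathbf X}$ of the input block, let $\iota=\ln\frac{\mathrm dP_{\mathbf{XY}}}{\mathrm dP_{\mathbf X}P_{\mathbf Y}}(\mathbf X,\mathbf Y)$ be the information density. The DT bound [2] states that

$$\lambda^*(n,M)\leqslant T(n,M,P_{\mathbf X})\triangleq\mathbb E\left[\min\{1,\gamma e^{-\iota}\}\right],\qquad \gamma\triangleq\frac{M-1}{2}.\tag{1}$$

When the inputs are i.i.d., $\iota$ is a sum of i.i.d. terms. Anade, Gorce, Mary and Perlaza [1] exploit this to enclose $T$ between two computable saddlepoint bounds. They remark that $P_{\mathbf X}$ may be optimized freely, and that keeping to i.i.d. inputs entails a loss, which they do not quantify. The subject of this paper is the size of that loss, that is, the comparison of

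$$T_{\rm all}(n,M)\triangleq\inf_{P_{\mathbf X}}T(n,M,P_{\mathbf X})\quad\text{and}\quad T_{\rm iid}(n,M)\triangleq\inf_{P_X}T(n,M,P_X^{\otimes n}).$$

For the symmetric channels studied in [1], one might expect no loss at all. Among all distributions of the block, the uniform one maximizes the mutual information and Gallager's function [3]. It is also optimal in the minimax meta converse [4]. It turns out that the DT bound behaves differently.

For a given i.i.d. input, the DT bound was expanded to constant order by Hayashi [5]. That expansion has no term in $\ln n$. Optimal codes for the BSC and other non-singular discrete channels have an additional term $\frac12\ln n$ [2,6,7], and Moulin [8] bounded their constant term.

Known improvements of (1) change the bound itself. Examples are the random coding union bound [2], generalized threshold decoders [9], and the $\beta\beta$ bound [10]. Closer in spirit is the observation in [11] that the Rényi divergence between $P_{\mathbf{XY}}$ and $P_{\mathbf X}P_{\mathbf Y}$ need not be subadditive over channel uses. A related quantum quantity was recently shown to be strictly superadditive [12]. The value of $T_{\rm all}$ does not appear to have been studied.

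### 1.1. Contributions

All results concern binary-input symmetric channels with positive capacity whose LLR has an exponential moment. Let $M_{\rm all}(n,\epsilon)$ and $M_{\rm iid}(n,\epsilon)$ be the largest values of $M$ for which $T_{\rm all}$ and $T_{\rm iid}$, respectively, are at most $\epsilon$. The main result (Theorem 2) implies that, for a non-lattice LLR and every $\epsilon\in(0,1)$,

$$\lim_{n\to\infty}\ln\frac{M_{\rm all}(n,\epsilon)}{M_{\rm iid}(n,\epsilon)}=\Gamma\triangleq-\mathbb E\left[\ln\Phi\left(\sqrt\nu\,\Phi^{-1}(\epsilon)+\sqrt{1-\nu}\,G\right)\right].\tag{2}$$

Here $G$ is a standard Gaussian variable with distribution function $\Phi$ and density $\phi$, and $\nu\in(0,1]$ is the ratio of the reverse dispersion to the dispersion.

Two observations lead to (2). The first is that $P_{\mathbf X}$ may be uniform on a random codebook only slightly larger than $M$. Most of the output probability then sits near the codewords, where decoding succeeds. At the outputs that matter in (1), the output density is therefore reduced by a factor equal to a conditional error probability. The same effect underlies second-order channel resolvability [13].

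The second observation is that no input can reduce this density further. Adding a little noise to a borderline noise pattern produces a worse pattern, which the channel also generates. The output density thus dominates a multiple of a smoothed copy of its own borderline part, and an entropy inequality turns this into a sharp bound. Semigroup smoothing has been used before for coding converses, through reverse hypercontractivity [14].

### 1.2. Applications

The results cover the three channels of [1]: the BSC, and the additive white Gaussian noise (AWGN) and symmetric $\alpha$-stable noise (S$\alpha$S) channels with antipodal inputs. For each of them, the absence of the term $\frac12\ln n$ is a defect of the DT bound itself, which no choice of input repairs.

In the large deviation regime considered in [1], by contrast, the choice of input matters exponentially (Theorem 3). At a small distance $\Delta$ below capacity, i.i.d. inputs miss the random coding exponent by an amount of order $\Delta^3$. Dependent inputs miss it by $O(\Delta^4)$.

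## 2. System Model

The input is $X\in\{-1,1\}$ and the output is $(H,S)$, with $S=XZ$. The pair $(H,Z)\in[0,\infty)\times\{-1,1\}$ is independent of $X$, and

$$\mathbb P[Z=z\mid H=h]=\frac{e^{hz}}{2\cosh h}.$$

The LLR is $2HS$. The standing assumptions are

$$\mathbb P[H>0]>0\quad\text{and}\quad\mathbb E[e^{cH}]<\infty\ \text{ for some }c>0.\tag{3}$$

Every binary-input symmetric channel with a finite LLR takes this form once its output is replaced by the magnitude and sign of half its LLR, with a random sign at zero. This replacement leaves $\iota$ unchanged for every $P_{\mathbf X}$.

The *span* $\Lambda$ is the largest $d>0$ such that $2H\in d\mathbb Z$ almost surely. If there is no such $d$, then $\Lambda=0$ and the LLR is called *non-lattice*.

Under the uniform input, the information density of one channel use is $j\triangleq HZ-\ln\cosh H=\ln(1+Z\tanh H)$. Let

$$C\triangleq\mathbb E[j],\qquad V\triangleq\mathrm{Var}[j],\qquad\kappa\triangleq\mathbb E[(j-C)^3],\qquad U\triangleq\mathbb E\big[\mathrm{Var}[j|H]\big]=\mathbb E\Big[\frac{H^2}{\cosh^2H}\Big].$$

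The constants $C$, $V$ and $U$ are the capacity, the dispersion and the reverse dispersion, and $\nu\triangleq U/V$.

Vectors in $\{-1,1\}^n$ are multiplied coordinatewise. For a function $F$ on this cube, $\langle F\rangle$ is its uniform average, and $F^{\mathbf X}(\mathbf s)\triangleq\sum_{\mathbf x}P_{\mathbf X}(\mathbf x)F(\mathbf x\mathbf s)$. Given $\mathbf H=\mathbf h$, let

$$J(\mathbf z)\triangleq\sum_{i=1}^n(h_iz_i-\ln\cosh h_i),\qquad q\triangleq e^{J},\qquad g\triangleq q^{\mathbf X}.$$

Then $q$ and $g$ are the conditional densities of $\mathbf Z$ and $\mathbf S$ with respect to the uniform distribution. Write $J$ also for the random variable $J(\mathbf Z)$, whose law does not depend on the input. With $u\triangleq\ln\gamma$ and $\chi(v)\triangleq\min\{1,e^{-v}\}$,

$$\iota=J-\ln g(\mathbf S),\qquad T(n,M,P_{\mathbf X})=\mathbb E\big[\chi(J-\ln g(\mathbf S)-u)\big].\tag{4}$$

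Note that $\mathbb P[g(\mathbf S)<a]\leqslant a$ for all $a>0$.

## 3. Optimization of the Dependence Testing Bound

### 3.1. Codebooks as Input Distributions

The first theorem is non-asymptotic. As $N\to\infty$, it reduces to the DT bound with the uniform input.

**Theorem 1.** *Let $J'$ be a conditionally independent copy of $J$ given $\mathbf H$. For all $n\geqslant1$, $M\geqslant2$ and $N\in\mathbb N$,*

$$T_{\rm all}(n,M)\leqslant\frac\gamma N+\mathbb E\Big[\min\Big\{1,\ \mathbb E\big[\min\{\gamma e^{-J},Ne^{-J'}\}\,\big|\,\mathbf H,J\big]\Big\}\Big].\tag{5}$$

*Proof.* See Appendix A. ∎

### 3.2. Fixed Decoding Error Probability

Let $z_\epsilon\triangleq\Phi^{-1}(\epsilon)$ and

$$u_n\triangleq nC+\sqrt{nV}z_\epsilon+\frac{\kappa}{6V}(z_\epsilon^2-1)-1.$$

The next theorem solves both optimization problems to constant order. The solution is exact when $\Lambda=0$.

**Theorem 2.** *Assume (3) and fix $\epsilon\in(0,1)$. With $\Gamma$ defined in (2), as $n\to\infty$,*

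$$\big|\ln M_{\rm iid}(n,\epsilon)-u_n-\ln2\big|\leqslant\frac\Lambda2+o(1),\tag{6}$$

$$\big|\ln M_{\rm all}(n,\epsilon)-u_n-\ln2-\Gamma\big|\leqslant\frac\Lambda2+o(1).\tag{7}$$

*Proof.* See Appendix B. ∎

The gain $\Gamma$ is always positive. Since $-\ln\Phi(x)=\frac12\min\{x,0\}^2+O(1+|x|)$, it satisfies $\Gamma\sim\nu\ln(1/\epsilon)$ as $\epsilon\to0$.

The main content of the theorem is (7). The expansion for the uniform input is rederived along the way. The constant displayed in [5, Eq. (13)] contains a further term $-\frac12\ln V$, which does not arise in this derivation.

### 3.3. Fixed Information Rate

For $0<R<C$ and $M=\lceil e^{nR}\rceil$, let $E_{\rm iid}(R)$ and $E_{\rm all}(R)$ be the lower limits of $-\frac1n\ln T_{\rm iid}$ and $-\frac1n\ln T_{\rm all}$. For $\rho,\tau\in[0,1]$, let

$$a_h(\rho)\triangleq\mathbb E[e^{-\rho j}|H=h]=\frac{\cosh((1-\rho)h)}{(\cosh h)^{1-\rho}},\qquad\Omega(\rho,\tau)\triangleq-\ln\mathbb E\big[a_H(\rho-\rho\tau)\,a_H(\tau)^\rho\big].$$

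Gallager's function [3] is $E_0(\rho)=\Omega(\rho,\frac\rho{1+\rho})$. The random coding exponent is $E_r(R)=\max_{\rho\in[0,1]}\{E_0(\rho)-\rho R\}$, with maximizer $\rho_R$.

**Theorem 3.** *Assume (3) and let $0<R<C$. Then*

$$E_{\rm iid}(R)=\max_{\rho\in[0,1]}\{\Omega(\rho,0)-\rho R\},\tag{8}$$

$$E_{\rm all}(R)\geqslant\max_{\rho,\tau\in[0,1]}\frac{\Omega(\rho,\tau)-\rho R}{1+\rho\tau}\geqslant\frac{1+\rho_R}{1+\rho_R+\rho_R^2}\,E_r(R).\tag{9}$$

*For the BSC, $E_{\rm all}(R)>E_{\rm iid}(R)$ for every such $R$. For every channel satisfying (3), as $\Delta=C-R\downarrow0$,*

$$E_{\rm iid}(R)=E_r(R)-\frac{U\Delta^3}{2V^3}+O(\Delta^4),\qquad E_{\rm all}(R)\geqslant E_r(R)-O(\Delta^4).\tag{10}$$

*Proof.* See Appendix G. ∎

### 3.4. Examples

**Example 1 (BSC).** For a crossover probability $\delta\in(0,\frac12)$, the variable $H$ is constant. Hence $\nu=1$, $\Gamma=\ln(1/\epsilon)$ and $\Lambda=\ln\frac{1-\delta}\delta$. For $\delta=0.11$ and $\epsilon=10^{-6}$, the asymptotic gain lies between $16.9$ and $23.0$ bits. At the rate of $0.32$ bits per channel use considered in [1], the exponents in nats are $E_{\rm iid}\approx0.0159$ and $E_r\approx0.0215$, and the last expression in (9) is approximately $0.0194$.

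**Example 2 (AWGN and S$\alpha$S channels).** For additive noise with an even positive density $f$ and output $Y$, one has $2H=|\ln(f(Y-1)/f(Y+1))|$. In the Gaussian case, $H$ is proportional to $|Y|$. For $0<\alpha<2$, the density is continuous with power-law tails, so $H$ is a bounded, continuous and non-constant function of $Y$. In both cases, (3) holds and $\Lambda=0$, so (2) applies.

## 4. Discussion and Further Work

These results measure what the bound (1) can certify. They do not produce better codes than those known from maximum-likelihood analyses, and Theorem 2 gives no rate of convergence.

Three questions are left open. The first is the exact constant in the lattice case, where (7) leaves an interval of length $\Lambda$. The second is whether the first inequality in (9) is an equality. The third is the extension to larger input alphabets. The converse uses the fact that tilting the noise towards lower information density amounts to adding independent noise, which is not true for general channels.

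## Appendix A. Proof of Theorem 1

Let $P_{\mathbf X}$ be the empirical distribution of $N$ independent uniform vectors $\mathbf X_1,\dots,\mathbf X_N$, and average (4) over these vectors. By symmetry, $\mathbf X_1$ may be taken as the transmitted one. Then $g(\mathbf S)=\frac1N\big(e^J+\sum_{k\geqslant2}e^{J_k}\big)$, where $J_k=J(\mathbf X_k\mathbf S)$. For $k\geqslant 2$, the vector $\mathbf X_k\mathbf S$ is uniform and independent of $(\mathbf H,\mathbf Z)$. Moreover,

$$\min\{1,\gamma e^{-J}g(\mathbf S)\}\leqslant\frac\gamma N+\min\Big\{1,\sum_{k\geqslant2}\min\Big\{1,\frac\gamma Ne^{J_k-J}\Big\}\Big\}.$$

Apply Jensen's inequality to the outer minimum, conditionally on $(\mathbf H,J)$. The change of measure $\mathbb E[F(J_k)|\mathbf H]=\mathbb E[e^{-J'}F(J')|\mathbf H]$ then shows that the average of $T$ is at most the right-hand side of (5). ∎

## Appendix B. Proof of Theorem 2

The following conventions hold in Appendices B to F. The threshold satisfies $u=u_n+O(1)$, the blocklength is sufficiently large, and $\eta_n\triangleq\phi(z_\epsilon)/\sqrt{nV}$. Estimates are uniform in $P_{\mathbf X}$, and in $\mathbf h$ within the stated class. The notation $\tilde O$ hides powers of $\ln n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The symbol $\vartheta$ stands for any quantity with $|\vartheta|\leqslant\Lambda/2+o(1)$.

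Since $T$ is nondecreasing in $M$ and $\ln M=u+\ln2+o(1)$, it suffices to prove that

$$T_{\rm iid}=\epsilon+\eta_n(u-u_n+\vartheta),\qquad T_{\rm all}=\epsilon+\eta_n(u-u_n-\Gamma+\vartheta).\tag{11}$$

### B.1. Four Lemmas

Let $\mu$ and $\sigma^2=\sum_ih_i^2/\cosh^2h_i$ be the mean and variance of $J$ given $\mathbf H=\mathbf h$, and let $\zeta\triangleq(u-\mu)/\sigma$. Call $\mathbf h$ *typical* if $\max_ih_i\leqslant\ln^2n$ and $|\sigma^2-nU|\leqslant\sqrt n\ln n$. By (3) and Hoeffding's inequality, $\mathbf H$ is typical except with negligible probability. Call $\mathbf h$ *central* if it is typical and $|\zeta|\leqslant(\ln n)^{1/3}$. In that case, $\phi(\zeta)$ and $\Phi(\zeta)$ are at least $n^{-o(1)}$.

Borderline noise patterns are selected by a Laplace window:

$$L\triangleq n^{1/20},\qquad w(v)\triangleq\frac{e^{-|v|/L}}{2L},\qquad p\triangleq\mathbb E[w(J-u)|\mathbf H=\mathbf h],\qquad\bar q\triangleq\frac{q\,w(J-u)}p.$$

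**Lemma 1.** *Uniformly in $v\in\mathbb R$ and in typical $\mathbf h$,*

$$\mathbb P[J\leqslant v|\mathbf h]=\Phi\Big(\frac{v-\mu}\sigma\Big)+O(n^{-1/2}),\qquad p=\frac{\phi(\zeta)}\sigma+O\Big(\frac1{L\sqrt n}\Big),\tag{12}$$

$$\mathbb E[w(J-v)]=\frac1{\sqrt{nV}}\,\phi\Big(\frac{v-nC}{\sqrt{nV}}\Big)+O\Big(\frac1{L\sqrt n}\Big).\tag{13}$$

*Furthermore,*

$$\mathbb E[p;\mathbf H\text{ not central}]=o\Big(\frac{\eta_n}{\ln n}\Big),\qquad\mathbb E[p\ln\Phi(\zeta);\mathbf H\text{ central}]=-\eta_n(\Gamma+o(1)).\tag{14}$$

*Proof.* See Appendix C. ∎

Let $\mathbf z^i$ be $\mathbf z$ with its $i$-th sign reversed, and let $\nabla_iF(\mathbf z)\triangleq F(\mathbf z^i)-F(\mathbf z)$. Define

$$d_i\triangleq\nabla_iJ=-2h_iz_i,\qquad r_i\triangleq\frac{h_i}{\sinh2h_i}\in(0,\tfrac12],$$

with $r_i=\frac12$ when $h_i=0$. These rates are chosen so that

$$r_i(1-e^{d_i})=h_i(z_i-\tanh h_i),\quad\text{and hence}\quad\sum_ir_i(1-e^{d_i})=J-\mu.\tag{15}$$

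Call a measurable function $\ell(\mathbf h,\mathbf s)$ *regular* if $|\ell|\leqslant3\ln n$ and $\sum_ir_i|\nabla_i\ell|\leqslant2n^{5/6}\ln n$ everywhere. The next lemma shows that a regular perturbation of $J$ acts linearly on (4).

**Lemma 2.** *Uniformly over all input distributions and all regular $\ell=\ell(\mathbf H,\mathbf S)$,*

$$\mathbb E[\chi(J-\ell-u)]=\epsilon+\eta_n(u-u_n+\vartheta)+\mathbb E[\ell\,w(J-u)].$$

*Proof.* See Appendix D. ∎

Let $\mathcal L\triangleq\sum_ir_i\nabla_i$ and $\mathsf P_t\triangleq e^{t\mathcal L}$. Explicitly, $\mathsf P_tF(\mathbf s)=\mathbb E[F(\mathbf s\mathbf N)]$, where the $N_i$ are independent signs with means $e^{-2r_it}$. The operator $\mathsf P_t$ is self-adjoint, preserves order and averages, and commutes with $F\mapsto F^{\mathbf X}$. A *mixture* is an average of the operators $\mathsf P_t$, $t>0$, with respect to a probability measure.

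**Lemma 3.** *(i) For every $F$ and $t>0$, $\;t\sum_ir_i(\nabla_i\mathsf P_tF)^2\leqslant\|F\|_\infty^2$.*

*(ii) If $f\geqslant0$, $\langle f\rangle=1$ and $\mathsf K$ is a mixture, then $\langle f\min\{1,\ln\mathsf Kf\}\rangle\geqslant0$.*

*Proof.* See Appendix E. ∎

The last lemma makes the second observation of Section 1.1 precise. Let $t_0\triangleq n^{-2/3}$.

**Lemma 4.** *For typical $\mathbf h$, there is a function $\Xi\geqslant0$, with $\langle\Xi\rangle$ negligible, such that:*

*(i) $\mathsf P_{t_0}q\leqslant\exp(n^{-1/7})\,q+\Xi$;*

*(ii) if $\mathbf h$ is central, then $\beta\,\mathsf K\mathsf P_{t_0}\bar q\leqslant q+\Xi$ for some mixture $\mathsf K$ and some $\beta\leqslant1$ with $\beta=(1-o(1))\Phi(\zeta)$.*

*Proof.* See Appendix F. ∎

### B.2. Upper Bound on $T_{\rm all}$

Take $N=\lceil n\gamma\rceil$ in (5). If $J'>u+2\ln n$, then $Ne^{-J'}\leqslant2/n$. Therefore

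$$T_{\rm all}\leqslant\frac3n+\mathbb E[\chi(J-\ell-u)],\qquad\ell\triangleq\ln\max\Big\{\frac1n,\ \mathbb P[J\leqslant u+2\ln n\,|\,\mathbf H]\Big\}.$$

This $\ell$ is regular, because $|\ell|\leqslant\ln n$ and it does not depend on $\mathbf s$. By (12), $\ell=\ln\Phi(\zeta)+o(1)$ for central $\mathbf h$. Thus (14) gives $\mathbb E[\ell\,w(J-u)]=-\eta_n(\Gamma+o(1))$, and Lemma 2 yields the upper bound in (11).

### B.3. Lower Bound on $T_{\rm all}$

Fix an arbitrary $P_{\mathbf X}$, and let

$$\ell_0\triangleq\min\{1,\ln(g+n^{-2})\},\qquad\ell\triangleq\mathsf P_{t_0}\ell_0-2n^{-1/7}.$$

Since $|\ell_0|\leqslant2\ln n$, Lemma 3(i) and the Cauchy–Schwarz inequality show that $\ell$ is regular. For typical $\mathbf h$, let

$$\mathcal B\triangleq\{\mathbf s:\ g(\mathbf s)\leqslant e,\ \ \Xi^{\mathbf X}(\mathbf s)>n^{-2}\}.$$

By Markov's inequality, $\langle g\mathbf 1_{\mathcal B}\rangle\leqslant en^2\langle\Xi\rangle$, which is negligible.

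The first step shows that $\ell\leqslant\ln g$ outside $\mathcal B\cup\{g<1/n\}$. This is clear where $g>e$, because $\ell\leqslant1$. At the remaining points, Jensen's inequality and Lemma 4(i) give

$$\mathsf P_{t_0}\ell_0\leqslant\ln(\mathsf P_{t_0}g+n^{-2})\leqslant\ln\big(\exp(n^{-1/7})g+2n^{-2}\big)\leqslant\ln g+2n^{-1/7}.$$

Since $\chi$ is nonincreasing with values in $[0,1]$, it follows from (4) that

$$T(n,M,P_{\mathbf X})\geqslant\mathbb E[\chi(J-\ell-u)]-O(1/n).\tag{16}$$

The second step bounds the linear term in Lemma 2. Let $\mathbf h$ be central, and let $f\triangleq\mathsf P_{t_0}\bar q^{\mathbf X}$, so that $\langle f\rangle=1$. By self-adjointness,

$$\mathbb E[\ell\,w(J-u)\,|\,\mathbf h]=p\big(\langle f\ell_0\rangle-2n^{-1/7}\big).$$

Lemma 4(ii) gives $\beta\mathsf Kf\leqslant g+\Xi^{\mathbf X}$. Outside $\mathcal B$, therefore, either $\ell_0=1$ or $g+n^{-2}\geqslant\beta\mathsf Kf$. Since $\beta\leqslant1$ and $\ell_0\geqslant-2\ln n$, it holds everywhere that

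$$\ell_0\geqslant\ln\beta+\min\{1,\ln\mathsf Kf\}-(1+2\ln n)\mathbf 1_{\mathcal B}.$$

By (12), $p\geqslant1/n$. Hence $f\leqslant n\mathsf P_{t_0}g\leqslant n(2g+\Xi^{\mathbf X})$, and $\langle f\mathbf 1_{\mathcal B}\rangle$ is negligible. Lemma 3(ii) now yields

$$\langle f\ell_0\rangle\geqslant\ln\Phi(\zeta)-o(1).$$

Averaging over $\mathbf H$ with (14) gives $\mathbb E[\ell\,w(J-u)]\geqslant-\eta_n(\Gamma+o(1))$. Together with (16) and Lemma 2, this proves the lower bound in (11).

### B.4. Bounds on $T_{\rm iid}$

The uniform input has $g=1$, so Lemma 2 with $\ell=0$ gives the upper bound.

For the lower bound, let the inputs be i.i.d. with mean $b$, which may depend on $n$. Let $\theta_i\triangleq\tanh H_i$ and $m_2\triangleq\mathbb E[\theta_1^2]=\mathbb E[Z_1\theta_1]>0$. Then $g(\mathbf S)=\prod_i(1+bS_i\theta_i)$, and the $i$-th summand of $\iota$ has absolute value at most $2H_i$.

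Suppose that $|b|>n^{-1/6}$. Pinsker's inequality gives $\mathbb E[\ln g(\mathbf S)]\geqslant nb^2m_2/2$. Hence $\mathbb E[\iota]\leqslant nC-m_2n^{2/3}/2$, whereas $\mathrm{Var}[\iota]=O(n)$. By Chebyshev's inequality, $T\geqslant\mathbb P[\iota\leqslant u]\to1$ uniformly in such $b$.

Suppose that $|b|\leqslant n^{-1/6}$, and let $\ell$ be $\ln g$ truncated to $[-2\ln n,2\ln n]$. It is regular, because $r_i|\nabla_i\ell|\leqslant2|b|r_ih_i\leqslant|b|$. It satisfies (16), because $\mathbb P[g(\mathbf S)<n^{-2}]\leqslant n^{-2}$. A Taylor expansion gives

$$\mathbb E[g(\mathbf S)^{-1/2}|\mathbf H,\mathbf Z]\leqslant\exp\Big(-b^2\sum_i\big(\tfrac12Z_i\theta_i-\tfrac38\theta_i^2\big)+O(n|b|^3)\Big).$$

The summands are bounded and have mean $m_2/8$. Outside an event of negligible probability, the right-hand side is thus at most one. There, the inequality $e^{-\ell/2}\leqslant g^{-1/2}+1/n$ and Jensen's inequality give $\mathbb E[\ell|\mathbf H,\mathbf Z]\geqslant-2/n$. Since $J$ is a function of $(\mathbf H,\mathbf Z)$, it follows that $\mathbb E[\ell\,w(J-u)]\geqslant-O(1/n)$. Lemma 2 completes the proof of (11). ∎

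## Appendix C. Proof of Lemma 1

Given $\mathbf h$, the centered summands of $J$ have third absolute moments at most $2h_i^3/\cosh^2h_i$, which is a bounded function of $h_i$. The Berry–Esseen theorem for independent summands gives the first part of (12).

The total variation of $w$ is $1/L$. Replacing $J$ by the matching Gaussian variable therefore changes the expectation of $w(J-v)$ by $O(1/(L\sqrt n))$, both conditionally and unconditionally. Convolution with $w$ changes the Gaussian density by $O(L/n)$. This proves (13) and the second part of (12). The first part of (14) follows, since $\phi((\ln n)^{1/3})=o(1/\ln n)$.

For central $\mathbf h$, $p=(1+o(1))\phi(\zeta)/\sqrt{nU}$. The variable $\mu$ is a sum of i.i.d. terms with mean $C$ and variance $V-U$. Hence $\zeta$ converges in law to $\zeta_\infty=(z_\epsilon-\sqrt{1-\nu}\,G)/\sqrt\nu$, and $\mathbf H$ is central with probability tending to one. The function $\phi\ln\Phi$ is bounded and continuous, and completing the square gives

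$$\nu^{-1/2}\,\mathbb E[\phi(\zeta_\infty)\ln\Phi(\zeta_\infty)]=-\phi(z_\epsilon)\Gamma.$$

This proves the second part of (14). ∎

## Appendix D. Proof of Lemma 2

Let $\tilde J\triangleq J-\ell$. The proof uses a coordinate-flip identity, in the manner of Stein's method [15], to show that the law of $\tilde J$ is locally flat.

**Step 1: A flip identity.** One has $r_ie^{d_i}=k(d_i)$, where $k(d)\triangleq d/(1-e^{-2d})$ is positive and smooth, with a bounded derivative. The $d_i$ are i.i.d. copies of $D\triangleq-2HZ$. Let

$$\mathsf AF(y)\triangleq\mathbb E\big[k(D)(F(y+D)-F(y))\big].$$

The claim is that, for each fixed Schwartz function $F$,

$$\sup_v\big|\mathbb E[\mathsf AF(\tilde J-v)]\big|=\tilde O(n^{-2/3}).\tag{17}$$

Let $y=\tilde J-v$. Since $q(\mathbf z)e^{d_i}=q(\mathbf z^i)$, the substitution $\mathbf z\mapsto\mathbf z^i$ at fixed $(\mathbf H,\mathbf X)$ gives $\mathbb E[r_ie^{d_i}F(y+d_i)]=\mathbb E[r_iF(y-\nabla_i\ell)]$. Summing over $i$ and using (15),

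$$\mathbb E\sum_ik(d_i)\big(F(y+d_i)-F(y)\big)=\mathbb E\sum_ir_i\big(F(y-\nabla_i\ell)-F(y)\big)+\mathbb E[(J-\mu)F(y)].\tag{18}$$

Let $\Psi\triangleq(1+(J-v)^2)^{-1}$. The Berry–Esseen theorem gives $\mathbb E[\Psi]=O(n^{-1/2})$, uniformly in $v$. Within distance $\ln^3n$ of $J-v$, both $|F|$ and $|F'|$ are $\tilde O(\Psi)$.

Outside an event of negligible probability, $\mathbf H$ is typical, $|J-\mu|\leqslant\sqrt n\ln^3n$, and the empirical distribution function of the $d_i$ is uniformly within $n^{-1/2}\ln n$ of that of $D$. This follows from the inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz. The exceptional event contributes negligibly to (18), since all terms have polynomially bounded second moments.

By regularity, the right-hand side of (18) is $\tilde O(n^{5/6})\cdot O(n^{-1/2})=\tilde O(n^{1/3})$.

On the left-hand side, the function $d\mapsto k(d)(F(y+d)-F(y))\mathbf 1_{\{|d|\leqslant2\ln^2n\}}$ has total variation $\tilde O(\Psi)$. The range $|d|>2\ln^2n$ contributes negligibly to $\mathsf AF$. Integration by parts therefore shows that, outside the exceptional event, the sum equals $n\mathsf AF(y)+\tilde O(\sqrt n\,\Psi)$ up to a negligible term. Dividing (18) by $n$ proves (17).

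**Step 2: Band-limited test functions.** The operator $\mathsf A$ multiplies Fourier transforms by the smooth function $m(\omega)=\mathbb E[k(D)(e^{\mathrm i\omega D}-1)]$. It satisfies $m(0)=0$ and $m'(0)=\mathrm iU\neq0$. By the definition of the span, $\operatorname{Re}m(\omega)<0$ for $0<|\omega|<2\pi/\Lambda$, where $2\pi/0=\infty$.

Fix $0<B<2\pi/\Lambda$. Choose a Schwartz function $F$ whose Fourier transform equals $\mathrm i\omega/m(\omega)$ on $[-B,B]$. If $\psi'$ is integrable with spectrum in $[-B,B]$, then $\psi''=\psi'*\mathsf AF$. Thus (17) also holds with $\psi''$ in place of $\mathsf AF$. The Laplace density satisfies $\psi*w-\psi=L^2\psi''*w$, and $L^2n^{-2/3}=n^{-17/30}$. Consequently,

$$\mathbb E[\psi(\tilde J-u)]=\mathbb E[(\psi*w)(\tilde J-u)]+o(\eta_n).\tag{19}$$

**Step 3: Passage to $\chi$.** Beurling's construction [16] provides a majorant and a minorant of $\mathbf 1_{(-\infty,0]}$, each at $L^1$ distance $\pi/B$ from it, whose derivatives are integrable with spectrum in $[-B,B]$. Convolving them with the standard exponential density gives functions $\psi_-\leqslant\chi\leqslant\psi_+$ that satisfy (19), with $\int|\psi_\pm-\chi|=\pi/B$.

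Since $\ln w$ is $1/L$-Lipschitz, $w(\tilde J-v)=(1+o(1))w(J-v)$ uniformly. By (13) and dominated convergence,

$$\int|\psi_\pm-\chi|(v)\,\mathbb E[w(\tilde J-u-v)]\,\mathrm dv=\eta_n\Big(\frac\pi B+o(1)\Big).$$

As $B<2\pi/\Lambda$ is arbitrary,

$$\mathbb E[\chi(\tilde J-u)]=\mathbb E[(\chi*w)(\tilde J-u)]+\eta_n\vartheta.\tag{20}$$

**Step 4: Expansion.** The function $\tilde w\triangleq-(\chi*w)'$ is the convolution of $w$ with the standard exponential density. It is a probability density with mean $1$, second moment $O(L^2)$ and total variation at most $1/L$. Moreover, $\tilde w/w=1+O(1/L)$. Hence

$$(\chi*w)(J-u-\ell)-(\chi*w)(J-u)=\int_0^\ell\tilde w(J-u-v)\,\mathrm dv=\big(\ell+\tilde O(1/L)\big)w(J-u).\tag{21}$$

Esseen's expansion [17] states that, uniformly in $v$ and with $x=(v-nC)/\sqrt{nV}$,

$$\mathbb P[J\leqslant v]=\Phi(x)+\frac{\phi(x)}{\sqrt{nV}}\Big(\frac{\kappa(1-x^2)}{6V}+\varrho_n(v)\Big)+o(n^{-1/2}).$$

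Here $\varrho_n$ is either zero or a translate of a fixed bounded periodic function with mean zero. Its integral against any translate of $\tilde w$ is $O(1/L)$, by integration by parts. Expanding around $x=z_\epsilon$ gives

$$\mathbb E[(\chi*w)(J-u)]=\int\tilde w(v)\,\mathbb P[J\leqslant u+v]\,\mathrm dv=\epsilon+\eta_n(u-u_n+o(1)).$$

Combining this with (20), (21) and (13) proves the lemma. ∎

## Appendix E. Proof of Lemma 3

Part (i) is a reverse Poincaré inequality of a standard kind, cf. [18]. Fix $\mathbf s$ and write $\mathbb E[F(\mathbf s\mathbf N)|N_i]=A_i+B_iN_i$. Then $\nabla_i\mathsf P_tF(\mathbf s)=-2B_ie^{-2r_it}$. Bessel's inequality gives $\sum_iB_i^2(1-e^{-4r_it})\leqslant\|F\|_\infty^2$. The claim follows from $xe^{-x}\leqslant1-e^{-x}$.

For part (ii), let $f_1\triangleq f\mathbf 1_{\{\mathsf Kf\leqslant e\}}$ and $m\triangleq\langle f_1\rangle$. The case $m=0$ is immediate. Otherwise, self-adjointness and two applications of Jensen's inequality give, for every $t>0$,

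$$\langle f_1\ln\mathsf P_tf_1\rangle\geqslant\langle f_1\,\mathsf P_{t/2}\ln\mathsf P_{t/2}f_1\rangle=\langle(\mathsf P_{t/2}f_1)\ln\mathsf P_{t/2}f_1\rangle\geqslant m\ln m.$$

By concavity of the logarithm, $\langle f_1\ln\mathsf Kf_1\rangle\geqslant m\ln m$. Since $\mathsf Kf\geqslant\mathsf Kf_1$,

$$\langle f\min\{1,\ln\mathsf Kf\}\rangle\geqslant m\ln m+1-m\geqslant0.\qquad∎$$

## Appendix F. Proof of Lemma 4

A remainder is constructed for each part, and $\Xi$ is their sum. All probabilities are conditional on $\mathbf h$.

**Part (i).** With $\alpha_i\triangleq(1-e^{-2r_it_0})/2\leqslant r_it_0$,

$$\frac{\mathsf P_{t_0}q}q=\prod_i\big(1+\alpha_i(e^{d_i}-1)\big)\leqslant e^\xi,\qquad\xi\triangleq\sum_i\alpha_i(e^{d_i}-1).$$

By (15), $\xi$ is a sum of independent centered terms whose ranges have lengths at most $2t_0h_i$. Also, $\sum_it_0^2h_i^2=\tilde O(n^{-1/3})$. Hoeffding's bounds show that $\mathbb P[\xi>n^{-1/7}]$ is negligible and that $\mathbb E[e^{2\xi}]\leqslant2$. By the Cauchy–Schwarz inequality, the remainder $qe^\xi\mathbf 1_{\{\xi>n^{-1/7}\}}$ has a negligible average.

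**Part (ii).** Let $y\triangleq J-u$, $W(v)\triangleq\int_v^\infty w$, and $t_1\triangleq(\ln n)/\sigma$. For $0\leqslant t\leqslant t_1$, define

$$\psi_t(v)\triangleq e^{tv}W(v),\qquad c(t)\triangleq\exp\Big(t\sigma\zeta-\frac{t^2\sigma^2}2-n^{1/4}t\Big),\qquad F_t\triangleq c(t)\,q\,\psi_t(y).$$

Note that $c(t)\leqslant e^{\zeta^2/2}\leqslant n$. Since $t\leqslant1/L$, both $\psi_t(v)$ and $e^{tv}w(v)$ lie in $[0,1]$.

Because $y+\sigma\zeta=J-\mu$, the identity (15) gives $(\partial_t+\mathcal L)F_t=c(t)\,q\,I_t$, where

$$I_t\triangleq-(t\sigma^2+n^{1/4})\psi_t(y)+\sum_ir_ie^{d_i}\big(\psi_t(y+d_i)-\psi_t(y)\big).$$

One has $\psi_t'(v)=t\psi_t(v)-e^{tv}w(v)$ and, almost everywhere, $|\psi_t''(v)|\leqslant t^2\psi_t(v)+3e^{tv}w(v)/L$. The functions $\ln W$ and $\ln w$ are $1/L$-Lipschitz, and $|d_i|\leqslant2\ln^2n$. With $\Sigma\triangleq\sum_ir_ie^{d_i}d_i$, Taylor's formula therefore gives

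$$I_t=\psi_t(y)\big(t(\Sigma-\sigma^2)+\tilde O(nt^2)-n^{1/4}\big)-e^{ty}w(y)\big(\Sigma+\tilde O(n/L)\big).\tag{22}$$

The summands of $\Sigma$ are independent and $\tilde O(1)$, with means $2r_ih_i\tanh h_i=h_i^2/\cosh^2h_i$. Hence the set $\mathcal N\triangleq\{|\Sigma-\sigma^2|>n^{2/3}\}$ has negligible probability.

Outside $\mathcal N$, the first term in (22) is negative, since $t|\Sigma-\sigma^2|=\tilde O(n^{1/6})$ and $nt^2=\tilde O(1)$. The second term is $-(1+o(1))\sigma^2e^{ty}w(y)$. If $y\geqslant-L^2$, then $e^{ty}\geqslant1-o(1)$, and otherwise $w(y)\leqslant e^{-L}$. On $\mathcal N$, the crude bound $I_t=\tilde O(n)$ applies. Altogether,

$$(\partial_t+\mathcal L)F_t\leqslant-(1-o(1))\,\sigma^2p\,c(t)\,\bar q+\Xi_0,\qquad\Xi_0\triangleq n^3q\,(\mathbf 1_{\mathcal N}+e^{-L}),$$

where the term $o(1)$ depends only on $n$, and $\langle\Xi_0\rangle$ is negligible.

Apply $\mathsf P_t$, which turns the left-hand side into $\frac{\mathrm d}{\mathrm dt}\mathsf P_tF_t$, and integrate over $[0,t_1]$. Since $F_0\leqslant q$ and $F_{t_1}\geqslant0$,

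$$(1-o(1))\,\sigma^2p\int_{t_0}^{t_1}c(t)\,\mathsf P_t\bar q\,\mathrm dt\leqslant q+\int_0^{t_1}\mathsf P_t\Xi_0\,\mathrm dt.$$

The last integral is the required remainder. Let $\mathsf K$ be the mixture of the operators $\mathsf P_{t-t_0}$, $t_0<t\leqslant t_1$, with weights proportional to $c(t)$.

It remains to compute the total weight. By (12), and since $n^{1/4}t_1\to0$,

$$\sigma^2p\int_{t_0}^{t_1}c(t)\,\mathrm dt=(1+o(1))\int_{\sigma t_0}^{\ln n}\phi(\zeta-v)\,\mathrm dv=(1+o(1))\,\Phi(\zeta).$$

The last equality uses $\sigma t_0=O(n^{-1/6})$ and the centrality of $\mathbf h$. Decreasing the coefficient if necessary ensures that $\beta\leqslant1$. ∎

## Appendix G. Proof of Theorem 3

**Proof of (8).** The uniform input and the inequality $\min\{1,x\}\leqslant x^\rho$ show that $E_{\rm iid}$ is at least the right-hand side.

Conversely, let $j_b$ be the information density of one channel use when the input has mean $b$. With $\theta=\tanh h$ and $\theta'=\tanh((1-\rho)h)$,

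$$\mathbb E[e^{-\rho j_b}|H=h]=a_h(\rho)\cdot\frac12\sum_{s=\pm1}(1+bs\theta)^\rho(1+bs\theta').$$

The sum is nondecreasing in $\theta'$, and $\theta'\geqslant(1-\rho)\theta$. Since $1+(1-\rho)x\geqslant(1+x)^{1-\rho}$ for $x>-1$, the sum is at least $2$. Together with Jensen's inequality, this gives

$$\tfrac12\leqslant a_h(\rho)\leqslant\mathbb E[e^{-\rho j_b}|H=h]\leqslant1.$$

As $|j_b|\leqslant2H$, the law tilted by $e^{-\rho j_b}$ gives $j_b$ a variance of at most $8\mathbb E[H^2]$, for all $b$ and all $\rho\in[0,1]$.

If $\mathbb E[j_b]\leqslant u/n$, Chebyshev's inequality gives $T\geqslant e^{-O(\sqrt n)}$. Otherwise, some $\rho\in(0,1)$ makes the tilted mean equal to $u/n>0$, because that mean is nonpositive at $\rho=1$. Chebyshev's inequality under the tilted law then gives

$$T\geqslant\big(\mathbb E[e^{-\rho j_b}]\big)^ne^{\rho u-O(\sqrt n)}\geqslant e^{-n(\Omega(\rho,0)-\rho R)-O(\sqrt n)}.$$

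Both bounds are uniform in $b$, which proves (8).

**Proof of (9).** In (5), use $\min\{x,x'\}\leqslant x^{1-\tau}(x')^{\tau}$ and $\min\{1,x\}\leqslant x^\rho$. This gives

$$T_{\rm all}\leqslant\frac\gamma N+\gamma^\rho\Big(\frac N\gamma\Big)^{\rho\tau}e^{-n\Omega(\rho,\tau)}.$$

Let $E=(\Omega(\rho,\tau)-\rho R)/(1+\rho\tau)$, which may be assumed positive. With $N=\lceil\gamma e^{nE}\rceil$, both terms are $O(e^{-nE})$. The second inequality in (9) corresponds to $\rho=\rho_R$ and $\tau=\rho_R/(1+\rho_R)$.

**Strict improvement for the BSC.** Here $\Omega(\rho,\tau)=\omega(\rho-\rho\tau)+\rho\,\omega(\tau)$, where $\omega\triangleq-\ln a_h$ is concave, $\omega(0)=\omega(1)=0$ and $\omega'(0)=C$. The maximizer in (8) thus satisfies $\rho\in(0,1)$ and $\omega'(\rho)=R$, and $E_{\rm iid}\leqslant\rho(C-R)<C-R$. At this $\rho$ and at $\tau=0$, the ratio in (9) equals $E_{\rm iid}$. Its derivative in $\tau$ at that point is $\rho(C-R-E_{\rm iid})>0$.

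**Proof of (10).** The function $\ln a_h$ is the cumulant generating function of a variable whose range has length $2h$ and whose variance is $h^2/\cosh^2h$. Its Taylor expansion gives

$$(1+\rho)\ln a_h\Big(\frac\rho{1+\rho}\Big)=\ln a_h(\rho)-\frac{\rho^3h^2}{2\cosh^2h}+O\big(\rho^4(1+h^4)\big).$$

Since $a_h\in[\frac12,1]$, exponentiating and averaging over $H$ yields $E_0(\rho)-\Omega(\rho,0)=U\rho^3/2+O(\rho^4)$.

Both $E_0$ and $\Omega(\cdot,0)$ are smooth and concave, with expansion $C\rho-V\rho^2/2+O(\rho^3)$. The maximizers defining $E_r$ and $E_{\rm iid}$ are therefore $\Delta/V+O(\Delta^2)$. The difference $E_r-E_{\rm iid}$ lies between the values of $E_0-\Omega(\cdot,0)$ at these two points, which proves the first part of (10). Finally, (9) gives $E_r-E_{\rm all}\leqslant\rho_R^2E_r=O(\Delta^4)$. ∎
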